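# GENERIC UNIQUENESS AND SHARP UNIQUENESS THRESHOLDS FOR TOTAL VARIATION RESTORATION OF IMAGES WITH RICIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation MAP model for Rician noise is not convex. Chen and Zeng added a penalty of weight $M$ and proved uniqueness for $M\ge M_0\approx0.9366$, where the model becomes convex. We treat all $M\ge0$ on bounded planar Lipschitz domains. For denoising with any nonnegative $L^2$ datum, the minimizer is unique at all but countably many points of each ray in the plane of the two weights. In particular, the MAP model has a unique nonnegative minimizer for all but countably many regularization weights. We also determine exactly the values of $M$ and the intensity ranges for which uniqueness holds without exception. In every other case, some two-valued datum has several positive minimizers at infinitely many weights. This answers negatively, for the 1-Laplacian, a uniqueness question of Martín, Schiavi and Segura de León. With an injective nonnegative blur, the minimizer is almost surely unique for each choice of weights, provided the noise comes from two independent, nondegenerate, continuous Gaussian fields. If the blur also preserves constants, $M_0$ is the exact threshold for uniqueness for all data and all regularization weights.

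**Key words.** Comparison principle, deblurring, non-convex minimization, Rician noise, total variation, uniqueness.

**AMS subject classifications.** 49J45, 49K40, 35J92, 90C26, 94A08

## 1. Introduction

A magnetic resonance image is usually displayed as the modulus of a complex signal whose two components carry Gaussian noise. The resulting Rician noise depends on the signal and biases the dark parts of the image. Its negative log-likelihood is not convex, so it is not clear that a variational method based on it defines a single restored image.

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. An image $u_0$ is observed through
$$f=\sqrt{(Au_0+\eta_1)^2+\eta_2^2},\tag{1.1}$$
where $A$ is a blurring operator and $\eta_1,\eta_2$ are independent Gaussian noises of level $\sigma$. We consider the minimization of
$$E_A(u)=\frac1{2\sigma^2}\int_\Omega(Au)^2-\int_\Omega\log I_0\Big(\frac{fAu}{\sigma^2}\Big)+\frac M\sigma\int_\Omega(\sqrt{Au}-\sqrt f)^2+\gamma\,\mathrm{TV}(u)\tag{1.2}$$
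over $\mathcal S=\{u\in BV(\Omega):u\ge0\}$. Here $I_n$ is the modified Bessel function of order $n$, $M\ge0$ and $\gamma>0$. A minimizer always means a global minimizer in $\mathcal S$.

The case $M=0$ is the maximum a posteriori (MAP) model. In [12], Getreuer, Tong and Vese proved existence and a comparison principle for denoising, with bounded data of positive infimum. In [13], Martín, Schiavi and Segura de León extended existence to $L^2$ data and studied the associated 1-Laplacian equation. They obtained partial uniqueness results, for small data and for constant solutions with constant data, and stated the uniqueness of nontrivial solutions as an open problem [13, Remark 3]. They also observed that the Brezis–Oswald argument [6], which works for the Laplacian, does not apply.

In [9], Chen and Zeng introduced the third term of (1.2). Set
$$B=\frac{I_1}{I_0},\qquad h(t)=2t^{3/2}B'(t),\qquad M_0=\sup_{t>0}h(t)\approx0.9366 .$$
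Their Theorems 3.5 and 4.2 give a unique minimizer when $M\ge M_0$, $f\in L^\infty$, $\inf f>0$, and $A$ is nonnegative and injective. The model was developed further in [10], and in [8] a restriction on the noise level was removed. These uniqueness results all rest on convexity.

The goal of this paper is to describe uniqueness for every $M\ge0$. We obtain three results.

1. Let $A$ be the identity and $0\le f\in L^2$. For every $(M,\gamma)$, the model with weights $(\lambda M,\lambda\gamma)$ has a unique minimizer for all but countably many $\lambda>0$ (Theorem 3.4). The reason is that the minimizers, divided by $\lambda$, are pointwise nonincreasing in $\lambda$.
2. For denoising, an explicit scalar inequality is necessary and sufficient for uniqueness for all $\gamma$ and all data in a given intensity range (Theorem 3.6). If it fails, infinitely many $\gamma$ can be exceptional. For $M=0$, the same inequality decides the uniqueness of positive solutions of the 1-Laplacian equation of [13] (Corollary 3.8).
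3. Let $A$ be nonnegative and injective. For each $(M,\gamma)$ the minimizer is almost surely unique if $\eta_1,\eta_2$ are nondegenerate continuous Gaussian fields (Theorem 4.1). If $A1=1$, uniqueness for all $f$ and $\gamma$ is equivalent to $M\ge M_0$ (Theorem 4.2).

Several of our tools are classical. Comparing minimizers through their maximum and minimum is the method of Topkis [15], used in imaging in [4, 9, 12]. Chan and Esedoḡlu [7] derived a countable exceptional set of weights from monotonicity in the convex $L^1$-TV model. Differentiation with respect to the data is used to prove almost sure uniqueness in [11, 16]. The new steps are the rescaling that makes the lattice argument apply to the weights, and the constructions that prove sharpness.

Section 2 collects known facts. Section 3 treats denoising, Section 4 treats blur, and Section 5 concludes.

## 2. Review of Total Variation and the Bessel Ratio

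Write $L^2_+$ for the nonnegative functions in $L^2(\Omega)$ and $\langle u\rangle_D$ for the mean of $u$ on $D$. We use the following standard facts [1]. The total variation is lower semicontinuous in $L^1$, and $BV(\Omega)$ embeds compactly in $L^1(\Omega)$. Every $u\in BV(\Omega)$ is an $L^1$ limit of functions in $C^\infty(\overline\Omega)$ whose total variations tend to $\mathrm{TV}(u)$. Moreover,
$$\|u-\langle u\rangle_\Omega\|_2\le C\,\mathrm{TV}(u),\qquad \mathrm{TV}(u)=\int_{\mathbb R}\mathrm{TV}(1_{\{u>t\}})\,dt,\tag{2.1}$$
$$\mathrm{TV}(u\vee w)+\mathrm{TV}(u\wedge w)\le\mathrm{TV}(u)+\mathrm{TV}(w).\tag{2.2}$$
In particular, truncation does not increase the total variation.

The ratio $B=(\log I_0)'$ satisfies [2]
$$0<B(t)<1,\qquad 0<B'(t)<B(t)/t\qquad(t>0).\tag{2.3}$$
Since $\log I_0(t)=t^2/4+O(t^4)$ at zero, $B(t)/t$ decreases strictly from $1/2$, and $\log I_0(t)\le\min(t,t^2/4)$. Finally, $h(t)=O(t^{-1/2})$ at infinity [9, proof of Lemma 3.3].

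## 3. The Rician Denoising Model without Convexity

Replacing $(u,f,\gamma)$ by $(u/\sigma,f/\sigma,\sigma\gamma)$, we assume from now on that $\sigma=1$. Then $E_A(u)=\int_\Omega\phi(Au,f)+\gamma\mathrm{TV}(u)$, where
$$\phi(v,s)=\tfrac12v^2-\log I_0(sv)+M(\sqrt v-\sqrt s)^2 .$$
We write $E$ when $A$ is the identity. Primes on $\phi$ denote derivatives in $v$. For $v>0$,
$$\phi'(v,s)=v-sB(sv)+M\big(1-\sqrt{s/v}\big),\tag{3.1}$$
$$\phi''(v,s)=1-\frac{q_M(sv)}{v^2},\qquad q_M(t):=t^2B'(t)-\frac M2\sqrt t=\frac{\sqrt t}2\,(h(t)-M).\tag{3.2}$$

We first describe the shape of $\phi$.

**Lemma 3.1.** *Fix $M\ge0$. For each $s\ge0$ there is $m(s)\in[0,s]$ such that $\phi'(v,s)<0$ for $0<v<m(s)$ and $\phi'(v,s)>0$ for $v>m(s)$. The function $m$ is continuous and nondecreasing. It is positive exactly for $s>0$ if $M>0$, and exactly for $s>\sqrt2$ if $M=0$. If $\phi''(v,s)<0$, then $v<m(s)$.*

*Proof.* The case $s=0$ is immediate, so let $s>0$ and put $t=sv$. For $v\ge s$, (2.3) gives $\phi'>0$ and $\phi''>1-sB(t)/v>0$. For $0<v\le s$,
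$$v\phi''-\phi'=s\big(B(t)-tB'(t)\big)+M\big(\tfrac32\sqrt{s/v}-1\big)>0 .\tag{3.3}$$
Thus $\phi'/v$ increases strictly on $(0,s]$, which gives $m(s)$. The limit of $\phi'/v$ at $v=0$ is $-\infty$ if $M>0$ and $1-s^2/2$ if $M=0$. This decides when $m(s)>0$.

Since $\phi'$ decreases in $s$, the function $m$ is nondecreasing. It is continuous because $m(s)\in[0,s]$ is the unique minimizer of $\phi(\cdot,s)$ and $\phi$ is jointly continuous. Finally, if $\phi''<0$, then $v<s$, and (3.3) gives $\phi'<0$. □

We state the compactness lemma with a blur, since it is also needed in Section 4. Call $A\in\mathcal L(L^2(\Omega))$ *admissible* if it preserves nonnegativity and $A1\neq0$.

**Lemma 3.2.** *Let $A$ be admissible. Then $E_A$ has a minimizer for every $(f,M,\gamma)\in L^2_+\times[0,\infty)\times(0,\infty)$. Suppose that $(f_n,M_n,\gamma_n)\to(f,M,\gamma)$ in this set and that $u_n$ are corresponding minimizers. Then there is a minimizer $u$ of the limit problem such that, along a subsequence,*
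$$u_n\to u\ \text{ and }\ Au_n\to Au\ \text{ in }L^1,\qquad \mathrm{TV}(u_n)\to\mathrm{TV}(u).$$

*Proof.* From $\phi(v,s)+s^2/2\ge(v-s)^2/2$ we get
$$\tfrac12\|Au-f\|_2^2+\gamma\mathrm{TV}(u)\le E_A(u)+\tfrac12\|f\|_2^2,\qquad E_A(0)=M\|f\|_1 .\tag{3.4}$$
Let $E_n$ be the functional for $(f_n,M_n,\gamma_n)$, and let $u_n\in\mathcal S$ be any sequence with $E_n(u_n)$ bounded above. By (3.4), $\|Au_n\|_2$ and $\mathrm{TV}(u_n)$ are bounded. By (2.1) and $A1\ne0$, so is $\|u_n\|_2$.

Along a subsequence, $u_n\to u\in\mathcal S$ in $L^1$, and hence $|u_n-u|\rightharpoonup0$ in $L^2$. As $A$ preserves nonnegativity,
$$\|Au_n-Au\|_1\le\int_\Omega|u_n-u|\,A^*1\to0 .$$
We may therefore assume that $Au_n$ and $f_n$ converge a.e. Fatou's lemma, applied to the nonnegative integrands $\phi+f_n^2/2$, shows that the data term is lower semicontinuous along the sequence. So is the total variation term. With fixed parameters and a minimizing sequence, this proves existence.

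For fixed $w\in\mathcal S$ we have $E_n(w)\to E_A(w)$, because $\log I_0$ is 1-Lipschitz and $\|\sqrt{f_n}-\sqrt f\|_2^2\le\|f_n-f\|_1$. If the $u_n$ are minimizers, it follows that
$$E_A(u)\le\liminf E_n(u_n)\le\limsup E_n(u_n)\le E_A(w).$$
So $u$ is a minimizer. Taking $w=u$ shows that the energies converge. Both terms of the energy are lower semicontinuous, so each of them converges. □

### 3.1. Existence and uniqueness of a solution

For the rest of Section 3, $A$ is the identity. Fix $f\in L^2_+$ and $(M,\gamma)$. For $\lambda>0$, let $E^\lambda$ be the functional with weights $(\lambda M,\lambda\gamma)$.

**Lemma 3.3.** *The set of minimizers of $E^\lambda$ is closed under $\vee$ and $\wedge$. If $0<\lambda<\mu$ and $u_\lambda,u_\mu$ are any minimizers of $E^\lambda,E^\mu$, then*
$$\frac{u_\mu}{\mu}\le\frac{u_\lambda}{\lambda}\quad\text{a.e. in }\Omega .\tag{3.5}$$

*Proof.* Put $F_\lambda(w)=\lambda^{-2}\big(E^\lambda(\lambda w)-E^\lambda(0)\big)$. By (3.1),
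$$F_\lambda(w)=\int_\Omega\int_0^{w(x)}g_\lambda(v,f(x))\,dv\,dx+\gamma\mathrm{TV}(w),$$
$$g_\lambda(v,s)=v-\frac{sB(\lambda sv)}\lambda+M\Big(1-\sqrt{\frac s{\lambda v}}\Big).$$
The weight of the total variation no longer depends on $\lambda$. Since $B(t)/t$ decreases strictly, $g_\lambda(v,s)$ increases strictly in $\lambda$ when $v,s>0$. Also $g_\lambda(v,0)=v+M$.

Let $\lambda\le\mu$, and let $w$ and $z$ minimize $F_\lambda$ and $F_\mu$. By (2.2),
$$\big[F_\lambda(w\vee z)-F_\lambda(w)\big]+\big[F_\mu(w\wedge z)-F_\mu(z)\big]\le\int_{\{z>w\}}\int_{w(x)}^{z(x)}(g_\lambda-g_\mu)(v,f(x))\,dv\,dx\le0 .$$
Both brackets are nonnegative, so they and the integral vanish. The case $\lambda=\mu$ gives the first assertion.

If $\lambda<\mu$, the vanishing of the integral forces $f=0$ a.e. on $\{z>w\}$. Thus $w$ and $w\vee z$ are minimizers of $F_\lambda$ that differ only where the data integrand is $v^2/2+Mv$. This function is strictly convex, so their midpoint has smaller energy unless they coincide. Hence $z\le w$, which is (3.5). □

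We can now prove the main theorem.

**Theorem 3.4.** *Let $f\in L^2_+$, $M\ge0$ and $\gamma>0$.*

*(i) $E$ has a least and a greatest minimizer. For constants $a,b\ge0$, every minimizer $u$ satisfies $u\ge m(a)$ if $f\ge a$, and $u\le m(b)$ if $f\le b$. Both bounds are attained by constant data.*

*(ii) $E^\lambda$ has exactly one minimizer for all but countably many $\lambda>0$. In particular, the MAP model $M=0$ has exactly one minimizer for all but countably many $\gamma>0$.*

*(iii) Let $u_\lambda^-\le u_\lambda^+$ be the extreme minimizers of $E^\lambda$. Arbitrary minimizers of $E^\mu$ converge in $L^1$ to $u_\lambda^+$ as $\mu\uparrow\lambda$, and to $u_\lambda^-$ as $\mu\downarrow\lambda$.*

*(iv) Wherever the minimizer is unique, it is stable in $L^1$ under perturbations of $(f,M,\gamma)$ in $L^2_+\times[0,\infty)\times(0,\infty)$.*

*Proof.* (i) By Lemmas 3.2 and 3.3, the minimizers form a nonempty lattice that is compact in $L^1$. A minimizer with largest integral therefore dominates all the others, and one with smallest integral lies below them.

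If $f\le b$, Lemma 3.1 shows that replacing $u$ by $u\wedge m(b)$ strictly lowers the data term unless $u\le m(b)$. The replacement does not increase $\mathrm{TV}$. The lower bound follows in the same way from $u\vee m(a)$. For $f\equiv s$ the minimizer is $m(s)$.

(ii) By (3.5), the open intervals
$$\Big(\frac1\lambda\int_\Omega u_\lambda^-,\ \frac1\lambda\int_\Omega u_\lambda^+\Big),\qquad\lambda>0,$$
are pairwise disjoint. At most countably many are nonempty, and $u^-_\lambda=u^+_\lambda$ for every other $\lambda$.

(iii) As $\mu\uparrow\lambda$, Lemma 3.2 gives precompactness and shows that every limit point minimizes $E^\lambda$. By (3.5), such a limit point is at least $u_\lambda^+$, so it equals $u_\lambda^+$. The other case is symmetric.

(iv) This is immediate from Lemma 3.2. □

By Lemma 3.2, the set of weights $(M,\gamma)$ with two minimizers at $L^1$ distance at least $1/j$ is relatively closed. The set of exceptional weights is therefore Borel, and by (ii) it has zero area. Theorem 4.2 will show that for fixed $M\in(0,M_0)$ a whole half-line of $\gamma$ can be exceptional. So in (ii) it is not enough to vary $\gamma$ alone.

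### 3.2. The exact range of unconditional uniqueness

Our counterexamples use a family of very small discs. The following inequality is a bounded-domain analogue of the calibrability of well separated discs; compare [5].

**Lemma 3.5.** *There are pairwise disjoint discs $D_k\Subset\Omega$, $k\ge1$, with summable radii $r_k$, such that $D_0=\Omega\setminus\bigcup_{k\ge1}D_k$ has positive measure and*
$$\sum_{k\ge1}2\pi r_k\,\big|\langle u\rangle_{D_k}-\langle u\rangle_{D_0}\big|\le\mathrm{TV}(u)\qquad\text{for all }u\in BV(\Omega).\tag{3.6}$$

*Proof.* Choose pairwise disjoint discs compactly contained in $\Omega$, with centers $x_k$ and radii $2R_k\le2$. Let $K_k$ and $D_k$ be the concentric discs of radii $R_k$ and $r_k<R_k$, with $r_k$ to be fixed below. Put $H_k=K_k\setminus D_k$ and $U=\Omega\setminus\bigcup K_k$. Then $|D_0|\ge|U|\ge\frac34|\Omega|$.

By approximation we may take $u\in C^\infty(\overline\Omega)$. Write $\rho=|x-x_k|$, and let $\nu_k(\rho)$ be the mean of $u$ on the circle of radius $\rho$ about $x_k$. Then $2\pi\rho|\nu_k'(\rho)|$ is at most the integral of $|\nabla u|$ on that circle. Integration by parts gives
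$$\nu_k(R_k)-\langle u\rangle_{D_k}=\int_0^{r_k}\frac{\rho^2}{r_k^2}\nu_k'\,d\rho+\int_{r_k}^{R_k}\nu_k'\,d\rho,\qquad
\int_{H_k}\big(\nu_k(R_k)-u\big)=\int_{r_k}^{R_k}\pi(\rho^2-r_k^2)\nu_k'\,d\rho .$$
For $r_k\le\rho\le1$ we have $(\rho^2-r_k^2)/(2\rho)\le\rho-r_k\le1-r_k/\rho$. Hence
$$2\pi r_k\big|\langle u\rangle_{D_k}-\nu_k(R_k)\big|\le\int_{D_k}|\nabla u|+\int_{H_k}\frac{r_k}\rho|\nabla u|,\tag{3.7}$$
$$\Big|\int_{H_k}\big(\nu_k(R_k)-u\big)\Big|\le\int_{H_k}\Big(1-\frac{r_k}\rho\Big)|\nabla u|.\tag{3.8}$$

Let $\tilde u$ equal $u$ on $U$ and $\nu_k(R_k)$ on each $K_k$. The trace and Poincaré inequalities on an annulus give
$$\int_{\partial K_k}|u-\nu_k(R_k)|\le C\int_{\{R_k<\rho<2R_k\}}|\nabla u|,$$
and by scaling $C$ is an absolute constant. Modifying finitely many discs and passing to the limit, we obtain $\mathrm{TV}(\tilde u)\le(1+C)\int_U|\nabla u|$. By (2.1) and $|D_0|\ge\frac34|\Omega|$, there is $C_1$ depending only on $\Omega$ with $\|\tilde u-\langle\tilde u\rangle_{D_0}\|_1\le C_1\int_U|\nabla u|$. Restricting this norm to $K_k$ gives the first bound below, and (3.8) gives the second:
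$$\big|\nu_k(R_k)-\langle\tilde u\rangle_{D_0}\big|\le\frac{C_1}{\pi R_k^2}\int_U|\nabla u|,\qquad
\big|\langle\tilde u-u\rangle_{D_0}\big|\le\frac1{|U|}\sum_j\int_{H_j}\Big(1-\frac{r_j}\rho\Big)|\nabla u| .\tag{3.9}$$

Choose the $r_k$ so small that $2\pi\sum r_k\le|U|$ and $2C_1\sum r_kR_k^{-2}\le1$. By (3.7), (3.9) and the triangle inequality, the left side of (3.6) is at most
$$\sum_k\int_{D_k}|\nabla u|+\sum_k\int_{H_k}|\nabla u|+\int_U|\nabla u|=\mathrm{TV}(u).\qquad□$$

**Theorem 3.6.** *Let $M\ge0$ and $0\le a<b\le\infty$. Consider the condition*
$$q_M(sv)\le v^2\qquad\text{for all }v>m(a)\text{ and all finite }s\in[a,b].\tag{3.10}$$

*(i) If (3.10) holds, $E$ has a unique minimizer for every $\gamma>0$ and every $f\in L^2$ with $a\le f\le b$.*

*(ii) If (3.10) fails, there are a positive two-valued $f$ with $a\le f\le b$ and a sequence $\gamma_n\downarrow0$ such that $E$ has at least two minimizers for each $\gamma_n$. All these minimizers are bounded below by one positive constant.*

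*Proof.* (i) By (3.2), $\phi(\cdot,s)$ is convex on $[m(a),\infty)$ for $s\in[a,b]$. It is strictly convex there, being real analytic and not affine on $(0,\infty)$. All minimizers are at least $m(a)$, so there is only one.

(ii) Take $v_*>m(a)$ and $s_1\in[a,b]$ with $\phi''(v_*,s_1)<0$. By Lemma 3.1, $v_*<m(s_1)$, and there is $s_0\in(a,s_1)$ with $m(a)<m(s_0)<v_*$. With the sets of Lemma 3.5, let $f=s_0$ on $D_0$ and $f=s_1$ on the discs. Every minimizer takes its values in $J=[m(s_0),m(s_1)]\subset(0,\infty)$.

*Step 1: some minimizer is constant on every $D_k$.* For $c_k\in J$, the triangle inequality and (3.6) give
$$E\Big(\sum_{k\ge0}c_k1_{D_k}\Big)=|D_0|\phi(c_0,s_0)+\sum_{k\ge1}\Big(\pi r_k^2\phi(c_k,s_1)+2\pi\gamma r_k|c_k-c_0|\Big).\tag{3.11}$$
Let $u$ be a minimizer and put $\alpha_k(t)=\langle1_{\{u>t\}}\rangle_{D_k}$. Let $\xi_k:(0,1)\to J$ be the decreasing rearrangement of $u|_{D_k}$, so that $\xi_k(\theta)>t$ exactly when $\alpha_k(t)>\theta$. By the coarea formula, (3.6) and Fubini's theorem,
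$$\mathrm{TV}(u)\ge\sum_{k\ge1}2\pi r_k\int_0^\infty|\alpha_k-\alpha_0|\,dt=\sum_{k\ge1}2\pi r_k\int_0^1|\xi_k-\xi_0|\,d\theta .$$
The data term on $D_k$ depends only on the distribution of $u|_{D_k}$. Therefore
$$E(u)\ge\int_0^1E\Big(\sum_{k\ge0}\xi_k(\theta)1_{D_k}\Big)d\theta ,$$
and the function in parentheses is a minimizer for a.e. $\theta$.

*Step 2: the minimizer must jump.* Suppose that the minimizer is unique for all $\gamma$ in some interval $(0,\gamma_0]$. By Step 1 it equals $\sum c_k(\gamma)1_{D_k}$, and by Lemma 3.2 each $c_k$ is continuous. Whenever $c_k(\gamma)>c_0(\gamma)$, varying $c_k$ in (3.11) gives
$$\phi'(c_k(\gamma),s_1)=-2\gamma/r_k,\qquad\phi''(c_k(\gamma),s_1)\ge0 .\tag{3.12}$$

The function $m(f)\in\mathcal S$ minimizes the data term pointwise. Comparing energies with it shows that, as $\gamma\to0$, we have $c_0(\gamma)\to m(s_0)<v_*$ and $c_k(\gamma)\to m(s_1)>v_*$ for each $k\ge1$. After decreasing $\gamma_0$, we may assume $c_0<v_*$ on $(0,\gamma_0]$.

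Now $\phi'(\cdot,s_1)$ is bounded on $J$ and $r_k\to0$. For large $k$, the first relation in (3.12) is thus impossible at $\gamma_0$, so $c_k(\gamma_0)\le c_0(\gamma_0)<v_*$. For such a $k$, continuity gives a $\gamma$ with $c_k(\gamma)=v_*>c_0(\gamma)$. This contradicts the second relation in (3.12). Hence the weights with more than one minimizer accumulate at zero. □

Condition (3.10) takes a simple form when the data are bounded on one side only.

**Corollary 3.7.** *(i) Let $0<b<\infty$. The denoising minimizer is unique for all $\gamma>0$ and all $0\le f\le b$ if and only if*
$$M\ge M_*(b):=\sup_{t>0}\big(h(t)-2t^{3/2}/b^2\big).$$
*Moreover $M_*(b)<M_0$, and $M_*(b)\to M_0$ as $b\to\infty$.*

*(ii) Let $a\ge0$. The denoising minimizer is unique for all $\gamma>0$ and all $f\in L^2$ with $f\ge a$ if and only if $m(a)^2\ge\sup_{t>0}q_M(t)$.*

*Proof.* For (i), note that $m(0)=0$. With $t=sv$ and $s>0$, the inequality in (3.10) reads $M\ge h(t)-2t^{3/2}/s^2$, which is strongest at $s=b$. The right side attains its maximum on $[0,\infty)$ and is everywhere below $M_0$, so $M_*(b)<M_0$. The limit follows by letting $b\to\infty$ with $t$ fixed.

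In (ii), the stated inequality clearly implies (3.10). If it fails, choose $t$ and $v>m(a)$ with $v^2<q_M(t)$, and set $s=t/v$. Lemma 3.1 gives $m(s)>v>m(a)$. Hence $s>a$, and (3.10) fails. □

For $M=0$ one has numerically $(\sup q_0)^{1/2}\approx0.8246$, the convexity constant of [12]. In the original units, the threshold in (ii) is then $a\approx1.54\,\sigma$. These numerical values are not used in the proofs.

Condition (3.10) fails for $M=0$, $a=0$, $b=\infty$. Thus "countably many" cannot be replaced by "finitely many" in Theorem 3.4.

We next turn to the Neumann problem of [13], which in our normalization is
$$-\gamma\,\mathrm{div}\frac{Du}{|Du|}+u-fB(fu)=0 .\tag{3.13}$$
By the characterization of the subdifferential of $\mathrm{TV}$ in [3], a function $u\in BV(\Omega)$ is a weak solution exactly when, with $M=0$,
$$\gamma\mathrm{TV}(z)\ge\gamma\mathrm{TV}(u)-\int_\Omega\phi'(u,f)(z-u)\qquad\text{for all }z\in BV(\Omega).\tag{3.14}$$

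**Corollary 3.8.** *Let $M=0$ and $0\le a<b\le\infty$. Problem (3.13) has at most one a.e. positive solution for every $\gamma>0$ and every $f\in L^2$ with $a\le f\le b$ if and only if (3.10) holds.*

*Proof.* The function $\phi(\cdot,s)$ is smooth and even, with $|\phi'(v,s)|\le|v|+s$, and $E(|u|)\le E(u)$. So a minimizer on $\mathcal S$ also minimizes on $BV(\Omega)$, and it satisfies (3.14). If (3.10) fails, Theorem 3.6(ii) therefore gives two positive solutions.

Suppose that (3.10) holds and that $u$ is a positive solution. Taking $z=u\vee m(a)$ in (3.14) gives $\int\phi'(u,f)(m(a)-u)_+\ge0$. Since $\phi'(u,f)<0$ where $0<u<m(a)$, we get $u\ge m(a)$. Now let $z$ be the unique minimizer. Convexity of $\phi$ on $[m(a),\infty)$ and (3.14) give $E(z)\ge E(u)$, so $u=z$. □

## 4. The Extension to Blurred Images

A blur does not commute with $\vee$ and $\wedge$, so the proof of Lemma 3.3 is not available. We use the randomness of the data instead.

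A centered Gaussian measure on a separable Banach space is *nondegenerate* if every nonzero continuous linear functional has positive variance. An example on $C(\overline\Omega)$ is the law of white noise smoothed by a Gaussian kernel. By a theorem of Phelps [14], a locally Lipschitz real function on a separable Banach space is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure.

**Theorem 4.1.** *Let $A$ be admissible, $u_0\in L^2_+$, $M\ge0$ and $\gamma>0$. Let $f$ be given by (1.1), where $\eta_1,\eta_2$ are independent, centered, nondegenerate Gaussian elements of $C(\overline\Omega)$. Then almost surely all minimizers $u$ of $E_A$ have the same image $Au$. If $A$ is injective, the minimizer is almost surely unique.*

*Proof.* By Lemma 3.2, the set of data having minimizers $u,u'$ with $\|Au-Au'\|_1\ge1/j$ is closed in $L^2_+$. So the event in question is measurable, and we may condition on $\eta_2$.

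The variance of $\eta_2(x)$ is continuous and positive on $\overline\Omega$. Hence $\mathbb E\int_\Omega|\eta_2|^{-2/3}<\infty$, and we may fix $\eta_2$ with $|\eta_2|^{-1/2}\in L^{4/3}$. For $y\in C(\overline\Omega)$ and $u\in\mathcal S$, put $f_y=((Au_0+y)^2+\eta_2^2)^{1/2}$, $v=Au$ and
$$G(u,y)=\int_\Omega\Big(\frac{v^2}2+Mv-\log I_0(f_yv)-2M\sqrt{f_yv}\Big)+\gamma\mathrm{TV}(u),\qquad V(y)=\min_{u\in\mathcal S}G(u,y).$$
Up to a term independent of $u$, $G(\cdot,y)$ is $E_A$ with datum $f_y$. Since $f_y\ge|\eta_2|$,
$$|G(u,y)-G(u,y')|\le\|y-y'\|_\infty\int_\Omega\big(v+M\sqrt v\,|\eta_2|^{-1/2}\big).\tag{4.1}$$
By Hölder's inequality the integral is controlled by $\|v\|_2$. By (3.4), this norm is bounded over all minimizers as $y$ ranges over a bounded set. So $V$ is locally Lipschitz, and it is almost surely Gâteaux differentiable at $y=\eta_1$. By Fubini's theorem, almost surely also $Au_0+\eta_1\neq0$ a.e.

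Fix such a $y$, and let $u$ be any minimizer. The nonnegative function $G(u,\cdot)-V$ vanishes at $y$. The integrand in (4.1) justifies differentiating $G$ under the integral. Thus, for all $\zeta\in C(\overline\Omega)$,
$$V'(y)\zeta=-\int_\Omega\zeta\,\frac{Au_0+y}{f_y}\Big(vB(f_yv)+M\sqrt{v/f_y}\Big).$$
The left side does not depend on $u$, so neither does the integrable density on the right. Its first factor is nonzero a.e., and its second factor is strictly increasing in $v$. Hence $v=Au$ is determined a.e. □

The same proof applies to the discretized model of [9, Section 5] with independent Gaussian noise at the pixels. One replaces integrals by sums and Phelps's theorem by Rademacher's theorem.

Finally, we show that exceptional data exist for every $M<M_0$.

**Theorem 4.2.** *Let $A$ be admissible and injective, with $A1=1$.*

*(i) If $M\ge M_0$, the minimizer of $E_A$ is unique for all $f\in L^2_+$ and $\gamma>0$.*

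*(ii) If $0<M<M_0$, there is a positive two-valued $f$ for which $E_A$ has two distinct positive constant minimizers for every sufficiently large $\gamma$.*

*(iii) If $M=0$, there are $f\in L^\infty$ with $\inf f>0$ and $\gamma>0$ for which $E_A$ has at least two minimizers.*

*Proof.* (i) This is the convexity argument of [9]: here $q_M\le0$, so $\phi''\ge1$ and $E_A$ is strictly convex.

(ii) Fix $t$ with $q:=q_M(t)>0$. For $s_1>0$ and $s_0\ge0$, put $v=t/s_1$ and
$$\Delta=\phi'(v,s_0)\phi''(v,s_1)-\phi'(v,s_1)\phi''(v,s_0).$$
For large $s_1$ we have $\phi''(v,s_1)=1-qs_1^2/t^2<0$, and at $s_0=0$,
$$\Delta\le M\big(1-qs_1^2/t^2\big)+s_1\big(1+M/\sqrt t\big)<0 .$$
Fix such an $s_1$, and by continuity choose $s_0\in(0,v)$ with $\Delta<0$. Lemma 3.1 gives $0<m(s_0)<v<m(s_1)$.

For $\theta\in[0,1]$, let $\Phi_\theta=\theta\phi(\cdot,s_1)+(1-\theta)\phi(\cdot,s_0)$. Its minimizers lie in $J=[m(s_0),m(s_1)]$. Suppose that every $\Phi_\theta$ has only one minimizer. This minimizer then moves continuously from $m(s_0)$ to $m(s_1)$, so it equals $v$ for some $\theta\in(0,1)$. There $\Phi_\theta'(v)=0$ and $\Phi_\theta''(v)\ge0$, whence
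$$\theta\Delta=\phi'(v,s_0)\Phi_\theta''(v)-\phi''(v,s_0)\Phi_\theta'(v)\ge0 .$$
This is a contradiction. So $\Phi_\theta$ has two minimizers for some $\theta\in(0,1)$.

Let $f=s_1$ on a set of measure $\theta|\Omega|$ and $f=s_0$ elsewhere. Let $\Pi$ be the projection of $\mathbb R$ onto $J$, and let $L$ be a common Lipschitz constant of $\phi(\cdot,s_0)$ and $\phi(\cdot,s_1)$ on $J$. For $u\in\mathcal S$ and $c=\langle u\rangle_\Omega$, Lemma 3.1 gives
$$\phi(Au,f)\ge\phi(\Pi Au,f)\ge\phi(\Pi c,f)-L|Au-c| .$$
By (2.1), $\|Au-c\|_1=\|A(u-c)\|_1\le C\,\mathrm{TV}(u)$. Therefore
$$E_A(u)\ge|\Omega|\min\Phi_\theta+(\gamma-CL)\mathrm{TV}(u).$$
For $\gamma\ge CL$, both minimizers of $\Phi_\theta$, viewed as constant images, minimize $E_A$.

(iii) Choose a bounded nonconstant $u_1\in\mathcal S$ with $u_1\ge1$. Then $v_1=Au_1$ is bounded, nonconstant and at least $1$. Since $\langle v_1^4\rangle_\Omega>\langle v_1^2\rangle_\Omega^2$, we can choose $\kappa$ with
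$$2\langle v_1^2\rangle_\Omega/\langle v_1^4\rangle_\Omega<\kappa<2/\langle v_1^2\rangle_\Omega .$$
Put $f=\sqrt\kappa\,v_1$ and $\omega=\frac12-\frac14f^2$. Then $\int\omega>0$ and $\int\omega v_1^2<0$. The data term at $\varepsilon u_1$ equals $\varepsilon^2\int\omega v_1^2+O(\varepsilon^4)$. Hence $\min E_A<0=E_A(0)$ for small $\gamma$.

On the other hand, write $Au=c+A(u-c)$ with $c=\langle u\rangle_\Omega$. The bound $\log I_0(t)\le t^2/4$, Young's inequality and (2.1) give $\delta,C>0$, independent of $u$ and $\gamma$, such that
$$E_A(u)\ge\int_\Omega\omega(Au)^2+\gamma\mathrm{TV}(u)\ge\delta c^2+\mathrm{TV}(u)\big(\gamma-C\,\mathrm{TV}(u)\big).$$
So every nonzero minimizer has $\mathrm{TV}(u)>\gamma/C$. By (3.4) it also has $\gamma\mathrm{TV}(u)\le\frac12\|f\|_2^2$. Thus $0$ is the only minimizer for large $\gamma$.

If the minimizer $u_\gamma$ were unique for every $\gamma$, then $\mathrm{TV}(u_\gamma)/\gamma$ would be continuous on $(0,\infty)$ by Lemma 3.2. Its range would lie in $\{0\}\cup(1/C,\infty)$ and meet both parts, which is impossible. □

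## 5. Conclusion

For injective nonnegative blurs that preserve constants, including the identity, the condition $M\ge M_0$ of Chen and Zeng is exactly what uniqueness for all data and all $\gamma$ requires. Below $M_0$, failure of uniqueness is exceptional. In denoising it occurs at no more than countably many points of each ray of weights, whatever the datum in $L^2_+$, and (3.10) identifies the intensity ranges where it never occurs. With an injective nonnegative blur it has probability zero under the noise assumptions of Theorem 4.1. We do not know whether the ray statement extends to blurred images, and our results do not guarantee that a local algorithm finds the global minimizer.
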